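\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\klm}{\mathrm{KL}_{\mathrm{mean}}}
\newcommand{\klc}{\mathrm{KL}_{\mathrm{cov}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sharp Generalization Bounds for the Predictive Loss\\ of Gaussian Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational posterior $Q$ is usually evaluated by the log loss of its predictive distribution, $-\log \E_Q[p(z|w)]$. Stability and PAC-Bayes analysis control the generalization gap of a different quantity, the Gibbs loss $\E_Q[-\log p(z|w)]$. For the predictive loss, a KL-based bound that covers all posteriors must be exponential in the range $C$ of the log likelihood. This paper shows that Gaussian posteriors escape this barrier, in every model and dimension. Their predictive loss obeys a PAC-Bayes bound of the usual form, including the fast rate, once the covariance part of the KL divergence is multiplied by $1+C$. This weighting is optimal. Under the constraint $\kl\le A$, the worst-case gap is of order $C\sqrt{A/n}$ when only means are learned and $C^{3/2}\sqrt{A/n}$ when variances are learned too. The extra factor separates the ELBO from direct loss minimization (DLM). We give a model in which DLM has nearly the largest possible test loss for every regularization coefficient, while the test loss of the ELBO solution is a vanishing fraction of it. Reweighting the covariance penalty removes this failure and gives DLM an oracle inequality in every model.
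\end{abstract}

\section{Introduction}

Variational inference (VI) for Bayesian neural networks typically fits a Gaussian distribution $Q$ over the weights and predicts by averaging the likelihood over $Q$. The resulting test criterion is the \emph{predictive loss} $\ell(Q,z)=-\log\E_Q[p(z|w)]$. The evidence lower bound (ELBO) trains with the larger \emph{Gibbs loss} $\E_Q[-\log p(z|w)]$, whereas direct loss minimization (DLM) trains with the predictive loss itself \citep{SK20}. DLM works well for sparse Gaussian processes \citep{WSK21}. For neural networks, \citet{WK22} found that it generalizes worse than the ELBO, and they asked for a theoretical explanation.

Our starting point is the work of \citet{WK25}, who bound the generalization error of both methods through the stability of stochastic gradient descent. In their experiments the stability bound ranks the two methods correctly, while the PAC-Bayes bounds are almost the same for both. Both kinds of bound, however, are theorems about the Gibbs loss. They leave open what controls the gap between training and test \emph{predictive} loss, and whether DLM is penalizing the right quantity.

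Jensen's inequality bounds the predictive loss by the Gibbs loss, but this discards the whole benefit of averaging. No satisfactory answer can hold for all posteriors either. If the log likelihood has range $C$, a posterior with constant KL divergence from the prior can have a predictive gap of $C/4$ on a sample of size $e^{C/2}$ (Appendix~\ref{app:general}).

We determine the answer for the Gaussian posteriors that VI uses. Split the divergence from a Gaussian prior into its mean and covariance parts, $\kl=\klm+\klc$. Theorem~\ref{thm:main} states that, with probability $1-\delta$ over a sample $S$ of size $n$ from $\D$, every Gaussian $Q$ satisfies
\[
\Big|\sqrt{\ell(Q,\D)}-\sqrt{\ell(Q,S)}\Big|
= O\left(\sqrt{\frac{C\,\big(\klm+(1+C)\,\klc+\log(2/\delta)\big)}{n}}\right).
\]
The constant is universal, and the covariance may be diagonal or full. There is no smoothness assumption, no lower bound on the variances, and no dependence on the dimension or the optimizer. Apart from the factor $1+C$, this has the form of the classical bound for the Gibbs loss. Theorem~\ref{thm:lower} shows that the mean and covariance terms are both of the optimal order.

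The reason for the factor is that the predictive loss rewards rare weight configurations that fit the data. A constant shift of a mean changes the logarithm of a probability near $e^{-C}$ by $O(\sqrt C)$. Doubling a variance also has constant KL cost, but it can change that logarithm by $\Omega(C)$. Variances therefore give DLM a cheap way to memorize its sample. Theorem~\ref{thm:sep} exhibits a model in which exact DLM has test loss at least $C-2$ however its regularizer is tuned, while the ELBO reaches $O(C^{5/6})$.

The paper thus contributes a sharp generalization bound for Gaussian predictive distributions, a separation between DLM and the ELBO, and a corrected DLM objective that competes with the best Gaussian predictive distribution (Corollary~\ref{cor:oracle}).

\section{Related Work}

PAC-Bayes analysis \citep{McA99,See02} bounds the generalization gap of losses that are linear in $Q$, and \citet{ARC16} connected it to VI. The stability bounds of \citet{WK25} also concern linear losses. They depend on the optimization trajectory and its expansion rates, and can decay as $1/n$ when these are controlled.

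The closest work on the predictive loss is by \citet{SK20}, who give $O(\sqrt{A/n})$ risk bounds for DLM under the constraint $\kl\le A$. The Rademacher approach to such bounds \citep{MZ03} composes a linear class with the logarithm and so pays its Lipschitz constant $e^C$. For Gaussians we replace this factor by the optimal $C^{3/2}$. \citet{SK17} bound the predictive risk in latent Gaussian models by comparison with point estimates. \citet{Mas20} subtracts a variance term from the Gibbs loss, and \citet{MAD22} average several draws inside the logarithm, with a slack that grows with the number of draws. Both bound the test predictive loss by a surrogate that can be much larger than the training predictive loss. More recently, \citet{LLY26} proved asymptotic guarantees for predictive VI in a fixed parametric family. \citet{MCFK25} analyze the nonparametric version, taking a uniform convergence rate for the log score as an assumption. We know of no earlier bound on the predictive gap for general likelihoods that is both dimension-free and polynomial in $C$.

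Our proof draws on several existing ideas. We replace $Q$ by a distribution on a random ellipsoid, a variant of the Rao--Blackwell estimator of a Gaussian law \citep{GO69}. The error is controlled by an inequality of reverse hypercontractive type \citep{Bor82,MOS13}; \citet{LHV20} use such inequalities to exchange logarithms and expectations in information theory. Random sections of the sphere were studied by \citet{KR11}, and \citet{GL25} prove reverse hypercontractivity for them with an additive error. We need a multiplicative estimate of the logarithm, and obtain it by heat flow in the spirit of \citet{CLL04}. We then combine scales as in PAC-Bayes chaining \citep{AB07,CSDD22}. Our lower bounds use one coordinate for each subset of examples, a device familiar from stochastic convex optimization \citep{SSSS10}.

\section{Preliminaries}

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from $\D$. The model has weights $w\in\R^d$ and a measurable likelihood $p(z|w)$, which in supervised learning is the probability of the label given the input. It need not be well specified.

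\begin{assumption}[Bounded log loss]\label{ass}
The loss $\loss(w,z)=-\log p(z|w)$ lies in $[0,C]$, for some $C>0$.
\end{assumption}

Section~\ref{sec:disc} explains how smoothing enforces this for an arbitrary classifier. For a distribution $Q$ on $\R^d$, the Gibbs and predictive losses are
\[
G(Q,z)=\E_{w\sim Q}[\loss(w,z)],\qquad \ell(Q,z)=-\log\E_{w\sim Q}[p(z|w)],
\]
and $0\le\ell\le G\le C$. For any function of $z$, writing $S$ or $\D$ in place of $z$ denotes its sample average or its expectation. With prior $P$ and regularization coefficient $\eta>0$, the two methods minimize
\begin{align}
\text{ELBO:}\quad & G(Q,S)+\frac{\eta}{n}\kl(Q,P), \label{eq:elbo}\\
\text{DLM:}\quad & \ell(Q,S)+\frac{\eta}{n}\kl(Q,P). \label{eq:dlm}
\end{align}

\begin{definition}
For nondegenerate Gaussians $Q=\dN(m,\Sigma)$ and $P=\dN(m_0,\Sigma_0)$, let
\[
\klm=\tfrac12(m-m_0)^\top\Sigma_0^{-1}(m-m_0),\qquad
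\klc=\kl\big(\dN(0,\Sigma),\dN(0,\Sigma_0)\big),
\]
so that $\kl(Q,P)=\klm+\klc$. The \emph{reweighted divergence} is
\[
\K(Q,P)=\klm+(1+C)\,\klc .
\]
\end{definition}

We write $\omega_M$ for the uniform distribution on the unit sphere of $\R^M$.

\section{Generalization Bounds through Random Sections}

We will write the predictive loss of a Gaussian as a series of linear losses on auxiliary spaces. The $j$th term has range $O(2^{-j}C)$ and KL divergence $O(2^j\K)$. Their generalization gaps then decrease geometrically and can be summed.

\subsection{Random Sections}

The first lemma shows that averaging over a randomly rotated measure nearly preserves the logarithm of an integral. The condition is that no bounded reweighting of the measure concentrates in one direction.

\begin{lemma}\label{lem:rot}
Let $M\ge2$ and $\kappa<1/2$, and let $\pi$ be a distribution on the unit sphere of $\R^M$. Suppose that $\E_{a\sim\nu}(v^\top a)^2\le\kappa$ for every unit vector $v$ and every distribution $\nu\le e^C\pi$. Let $U$ be Haar distributed on $SO(M)$. Then every measurable $g$ on the sphere with values in $[e^{-C},1]$ satisfies
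\[
-\log\int g\,d\omega_M\;\le\;\E_U\Big[-\log\int g(Ua)\,d\pi(a)\Big]\;\le\;\frac{1}{1-2\kappa}\Big(-\log\int g\,d\omega_M\Big).
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's, since $Ua\sim\omega_M$ for each $a$.

For the second, put $\lambda=1/(1-2\kappa)$ and $h_t=e^{t\Delta}g^{1/\lambda}$, where $\Delta$ is the spherical Laplacian. For $t>0$ the function $h_t$ is smooth and $h_t^\lambda\in[e^{-C},1]$. Its logarithm $f=\log h_t$ satisfies $\partial_tf=\Delta f+\|\nabla f\|^2$, with $\nabla$ the spherical gradient. Define
\[
Z_t(U)=\int h_t(Ua)^\lambda\,d\pi(a),\qquad \Psi(t)=\E_U\log Z_t(U).
\]
Let $\langle\cdot\rangle$ denote the average over $x=Ua$ when $a$ has density $h_t(Ua)^\lambda/Z_t(U)$ with respect to $\pi$. This density is at most $e^C$, so $\langle(v^\top x)^2\rangle\le\kappa$ for all unit $v$.

For $i<j$, let $D_{ij}=x_i\partial_j-x_j\partial_i$ be the derivative along rotations of the $(i,j)$ plane. On the sphere, $\sum_{i<j}D_{ij}^2=\Delta$ and $\sum_{i<j}(D_{ij}f)^2=\|\nabla f\|^2$. The same rotations act on $U$ by left multiplication, and we use the same symbol for that derivative. Differentiation gives
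\begin{align*}
\partial_t\log Z_t&=\lambda\langle\Delta f\rangle+\lambda\langle\|\nabla f\|^2\rangle,\\
\sum_{i<j}D_{ij}^2\log Z_t&=\lambda\langle\Delta f\rangle+\lambda^2\langle\|\nabla f\|^2\rangle-\lambda^2\sum_{i<j}\langle D_{ij}f\rangle^2.
\end{align*}
The second line has mean zero by invariance of Haar measure. Subtracting it from the first,
\begin{equation}\label{eq:flow}
\Psi'(t)=\E_U\Big[(\lambda-\lambda^2)\langle\|\nabla f\|^2\rangle+\lambda^2\sum_{i<j}\langle D_{ij}f\rangle^2\Big].
\end{equation}

Let $R_{ij}=\langle x_i(\nabla f)_j\rangle$. By Cauchy--Schwarz, column $j$ of $R$ has squared norm
\[
\sup_{\|v\|=1}\big\langle(v^\top x)(\nabla f)_j\big\rangle^2\le\kappa\big\langle(\nabla f)_j^2\big\rangle .
\]
Hence
\[
\sum_{i<j}\langle D_{ij}f\rangle^2=\sum_{i<j}(R_{ij}-R_{ji})^2\le2\|R\|_F^2\le2\kappa\langle\|\nabla f\|^2\rangle .
\]
Since $\lambda-\lambda^2+2\kappa\lambda^2=0$, equation \eqref{eq:flow} gives $\Psi'\le0$.

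As $t\to0$ we have $h_t^\lambda\to g$ in $L^1(\omega_M)$. Each $Ua$ is uniform and $\log$ is Lipschitz on $[e^{-C},1]$, so $\Psi(t)\to\E_U\log\int g(Ua)\,d\pi(a)$. As $t\to\infty$, $h_t$ converges uniformly to its mean. Therefore
\[
\E_U\log\int g(Ua)\,d\pi(a)\ge\lambda\log\int g^{1/\lambda}\,d\omega_M\ge\lambda\log\int g\,d\omega_M,
\]
where the last step uses $g\le1$.
\end{proof}

A section of the sphere satisfies the condition as soon as it passes near the center and its dimension is a large multiple of $1+C$. This is the source of the factor $1+C$ in $\K$.

\begin{lemma}\label{lem:slice}
Let $M'<M$ and $\rho\in[0,1]$. Let $\pi$ be the law of $a=\rho e_M+\sqrt{1-\rho^2}\,(a',0)$, where $a'\sim\omega_{M'}$. For every unit vector $v$ and distribution $\nu\le e^C\pi$,
\[
\E_{\nu}(v^\top a)^2\le\rho^2+\frac{4C+2}{M'} .
\]
\end{lemma}

\begin{proof}
Let $u\in\R^{M'}$ be a unit vector parallel to the first $M'$ coordinates of $v$. Cauchy--Schwarz gives $(v^\top a)^2\le\rho^2+(u^\top a')^2$. A standard Gaussian vector in $\R^{M'}$ can be written as $\chi a'$, with $\chi$ independent of $a'$ and $\E\chi^2=M'$. Two applications of Jensen's inequality give
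\[
\exp\Big(\tfrac{M'}4\E_\nu(u^\top a')^2\Big)\le e^C\,\E_\pi\, e^{M'(u^\top a')^2/4}\le e^C\,\E\,e^{(u^\top\chi a')^2/4}=\sqrt2\,e^C .
\]
Taking logarithms proves the claim.
\end{proof}

We now pass from spheres to Gaussians. For $j\ge0$ set
\[
s_j=2^{-j-3},\qquad M_j=2^{j+3}\lceil4C+2\rceil .
\]
A \emph{sketch} of level $j$ is a pair $\xi=(y,X)\in\R^d\times\R^{d\times M_j}$. It represents the distribution $\mu_\xi$ of $y+Xa$, where $a\sim\omega_{M_j}$. For $Q=\dN(m,\Sigma)$, let $Q_j$ be the law of the sketch in which $y\sim\dN(m,s_j\Sigma)$ and the columns of $X$ are $\dN(0,(1-s_j)\Sigma)$, all independently.

\begin{lemma}[Linearization]\label{lem:series}
There are measurable functions $\phi_j(\xi,z)\in[0,2^{1-j}C]$, $j\ge0$, that depend only on the likelihood and $C$ and have the following properties. For all Gaussians $Q,P$ and all $z$,
\begin{align}
\ell(Q,z)&=\E_{Q_0}\phi_0(\xi,z)-\sum_{j\ge1}\E_{Q_j}\phi_j(\xi,z),\label{eq:series}\\
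\E_{Q_j}\phi_j(\xi,z)&\le5\cdot2^{-j}\,\ell(Q,z),\label{eq:self}\\
\kl(Q_j,P_j)&\le32\cdot2^j\,\K(Q,P).\label{eq:klj}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=(y,X)$ have level $j\ge1$. Put $\rho^2=s_j/(1-s_j)$ and draw a Haar rotation $U\in SO(M_j)$. Define a sketch $\xi'=(y',X')$ of level $j-1$ by
\[
y'=y+\rho\,XUe_{M_j},\qquad X'=\sqrt{1-\rho^2}\;XU\,[e_1,\dots,e_{M_{j-1}}].
\]
This operation does not involve $Q$. If $\xi\sim Q_j$, then $(y,XU)\sim Q_j$ as well. Thus $y'$ and the columns of $X'$ are independent Gaussians, with covariances $2s_j\Sigma$ and $(1-2s_j)\Sigma$ respectively, and $\xi'\sim Q_{j-1}$. Define
\[
\phi_0(\xi,z)=\ell(\mu_\xi,z),\qquad
\phi_j(\xi,z)=\E_U\,\ell(\mu_{\xi'},z)-\ell(\mu_\xi,z)\quad(j\ge1).
\]

The distribution $\mu_{\xi'}$ is the law of $y+XUa$, where $a$ follows the measure $\pi$ of Lemma~\ref{lem:slice} with $M=M_j$ and $M'=M_{j-1}$. Both $\rho^2$ and $(4C+2)/M_{j-1}$ are at most $2^{-j-2}$. Lemma~\ref{lem:rot}, with $\kappa=2^{-j-1}$ and $g(x)=p(z|y+Xx)$, therefore gives
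\begin{equation}\label{eq:step}
0\le\phi_j(\xi,z)\le2^{1-j}\,\ell(\mu_\xi,z)\le2^{1-j}C
\end{equation}
for every sketch $\xi$ of level $j\ge1$.

Fix $z$ and write $\ell_j=\E_{Q_j}\ell(\mu_\xi,z)$. We claim that $\ell_j\to\ell(Q,z)$. For fixed unit vectors $a,b$, the vectors $y+Xa$ and $y+Xb$ are jointly Gaussian. Each has law $Q$, and their cross-covariance is $c\Sigma$ with $c=s_j+(1-s_j)a^\top b$. By the Hermite expansion, the covariance of $p(z|y+Xa)$ and $p(z|y+Xb)$ is at most $|c|\operatorname{Var}_Q\,p(z|w)\le|c|$. Now average over independent $a,b\sim\omega_{M_j}$. The variable $\E_{w\sim\mu_\xi}p(z|w)$ has mean $\E_Q\,p(z|w)$ and variance at most $s_j+M_j^{-1/2}$, which tends to zero. It lies in $[e^{-C},1]$, so the claim follows.

Since $\E_{Q_j}\phi_j=\ell_{j-1}-\ell_j$ for $j\ge1$, telescoping gives \eqref{eq:series}. By \eqref{eq:step}, $\ell_j\le\ell_{j-1}\le(1+2^{1-j})\ell_j$. For $j\ge1$ it follows that
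\[
\ell_j\le\ell_1\le\ell(Q,z)\prod_{i\ge1}(1+2^{-i})\le\tfrac32e^{1/2}\,\ell(Q,z)\le\tfrac52\,\ell(Q,z).
\]
Together with \eqref{eq:step} and $\ell_0\le2\ell_1$, this proves \eqref{eq:self}. Finally, independence gives
\[
\kl(Q_j,P_j)=\frac{\klm}{s_j}+(M_j+1)\klc\le2^j\big(8\klm+(32C+25)\klc\big),
\]
which implies \eqref{eq:klj}.
\end{proof}

\subsection{Bounds on the Predictive Loss}

Each term of the series is handled by the following variant of the standard PAC-Bayes bound \citep{McA99,See02}. We include the usual short proof.

\begin{lemma}\label{lem:pb}
Let $\phi(\xi,z)\in[0,B]$ and let $\Pi$ be a fixed distribution of $\xi$. With probability at least $1-\delta$, every distribution $\Gamma$ of $\xi$ satisfies
\[
\Big(\sqrt{\E_\Gamma\phi(\xi,\D)}-\sqrt{\E_\Gamma\phi(\xi,S)}\Big)^2\le\frac{2B\big(\kl(\Gamma,\Pi)+\log(3/\delta)\big)}{n}.
\]
\end{lemma}

\begin{proof}
Let $V(\xi)=\frac nB\big(\sqrt{\phi(\xi,\D)}-\sqrt{\phi(\xi,S)}\big)^2$. The binary KL divergence between $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$. The Chernoff--Hoeffding bound thus gives $\Pr(V(\xi)\ge t)\le2e^{-t}$ for each $\xi$, and so $\E_S\,e^{V(\xi)/2}\le3$. By Markov's inequality, $\E_\Pi\,e^{V/2}\le3/\delta$ with probability at least $1-\delta$. On this event the Donsker--Varadhan inequality gives $\E_\Gamma V\le2\kl(\Gamma,\Pi)+2\log(3/\delta)$ for all $\Gamma$. The result follows from the joint convexity of $(\sqrt u-\sqrt v)^2$.
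\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $P$ be a Gaussian that does not depend on $S$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every Gaussian $Q$ satisfies
\[
\Big|\sqrt{\ell(Q,\D)}-\sqrt{\ell(Q,S)}\Big|\le\varepsilon(Q),
\qquad\text{where}\quad
\varepsilon(Q)=16\sqrt{\frac{C\big(32\,\K(Q,P)+\log(6/\delta)\big)}{n}} .
\]
\end{theorem}

\begin{proof}
For each $j\ge0$, apply Lemma~\ref{lem:pb} to $\phi_j$ with $\Pi=P_j$, $B=2^{1-j}C$ and failure probability $\delta_j=2^{-j-1}\delta$. With probability at least $1-\delta$ all the conclusions hold.

Fix $Q$, and let $u_j=\E_{Q_j}\phi_j(\xi,\D)$ and $v_j=\E_{Q_j}\phi_j(\xi,S)$. By \eqref{eq:klj} and $\log(3/\delta_j)\le2^j\log(6/\delta)$,
\[
(\sqrt{u_j}-\sqrt{v_j})^2\le\frac{4C\big(32\,\K(Q,P)+\log(6/\delta)\big)}{n}=\frac{\varepsilon(Q)^2}{64}.
\]
Now \eqref{eq:series} and \eqref{eq:self} give
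\begin{align*}
|\ell(Q,\D)-\ell(Q,S)|&\le\sum_{j\ge0}|u_j-v_j|\le\frac{\varepsilon(Q)}8\sum_{j\ge0}(\sqrt{u_j}+\sqrt{v_j})\\
&\le\frac{\varepsilon(Q)}8\cdot\frac{\sqrt5}{1-2^{-1/2}}\Big(\sqrt{\ell(Q,\D)}+\sqrt{\ell(Q,S)}\Big).
\end{align*}
Since $\sqrt5/(1-2^{-1/2})<8$, dividing by the last factor proves the theorem. If that factor is zero there is nothing to prove.
\end{proof}

In particular,
\begin{equation}\label{eq:gap}
|\ell(Q,\D)-\ell(Q,S)|\le2\varepsilon(Q)\sqrt{\min\{\ell(Q,S),\ell(Q,\D)\}}+\varepsilon(Q)^2 ,
\end{equation}
so the rate moves from $1/\sqrt n$ to $1/n$ as the training loss becomes small. The theorem suggests \emph{reweighted DLM}, which minimizes
\begin{equation}\label{eq:rdlm}
\ell(Q,S)+\frac\eta n\big(\klm+(1+C)\klc\big).
\end{equation}
This objective is as easy to evaluate as \eqref{eq:dlm}. Its guarantee is proved in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:oracle}
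In the setting of Theorem~\ref{thm:main}, let $\gamma\in(0,1]$ and $\eta=2^{13}C/\gamma$. Let $\hat Q$ minimize \eqref{eq:rdlm} over any family $\mathcal Q$ of Gaussians. With probability at least $1-\delta$,
\[
\ell(\hat Q,\D)\le\inf_{Q\in\mathcal Q}\Big\{(1+3\gamma)\,\ell(Q,\D)+\frac{6\,\varepsilon(Q)^2}{\gamma}\Big\}.
\]
\end{corollary}

\subsection{Discussion: Predictive vs.\ Gibbs Bounds}\label{sec:disc}

The comparator in Corollary~\ref{cor:oracle} is charged its predictive loss. A bound obtained from Jensen's inequality would charge its Gibbs loss, and the difference does not vanish with $n$. The corollary therefore retains the gain from averaging in a misspecified model.

The polynomial dependence on $C$ makes Assumption~\ref{ass} mild for classification. Take any classifier with a finite label set $\mathcal Y$, let $n\ge2$, and use the smoothed likelihood $(1-\frac1n)p+\frac1{n|\mathcal Y|}$, in the manner of \citet{SK20}. This applies the same smoothing to the predictive distribution and raises its loss by at most $2/n$. The assumption then holds with $C=\log(n|\mathcal Y|)$. Thus smoothed, reweighted DLM competes with every \emph{unsmoothed} Gaussian predictive distribution, at the price of logarithmic factors. A factor $e^C$ would make this guarantee vacuous.

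There is also a continuous passage between the two losses. The loss $-\frac1\alpha\log\E_Q[p(z|w)^\alpha]$ of black-box $\alpha$ inference \citep{HL16,LG17} is the predictive loss at $\alpha=1$ and tends to the Gibbs loss as $\alpha\to0$. Apply Theorem~\ref{thm:main} to $p^\alpha$ and divide by $\sqrt\alpha$. The same bound then holds for this loss, with $\K$ replaced by $\klm+(1+\alpha C)\klc$. The ordinary KL divergence is recovered at the ELBO end.

Finally, the linearization can be used in stability arguments. Applying Pinsker's inequality to each term of \eqref{eq:series} gives, for any Gaussians $Q$ and $\bar Q$,
\[
|\ell(Q,z)-\ell(\bar Q,z)|\le\sum_{j\ge0}2^{1-j}C\sqrt{16\cdot2^j\K(Q,\bar Q)}\le28\,C\sqrt{\K(Q,\bar Q)} .
\]
Bounds on the KL divergence between outputs on neighboring datasets, such as those of \citet{WK25}, therefore yield stability of the predictive loss as well.

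\section{Worst-Case Illustration}

This section proves that the weight on the covariance is necessary, and that DLM can fail without it. Both results use the following \emph{threshold model}, with $C\ge12$. The examples form a finite set, and $\mathcal T$ is a family of subsets such that each example lies in at most $e^C$ of them. There is one weight $w_T$ for each $T\in\mathcal T$, and the prior is $\dN(0,I)$. With $t=4\sqrt C$, let
\[
\loss(w,z)=\begin{cases}0&\text{if $w_T>t$ for some $T\ni z$},\\ C&\text{otherwise.}\end{cases}
\]
One can read $e^{-\loss(w,z)}$ as the probability that a network of threshold units assigns to the correct label of $z$. For a diagonal Gaussian $Q$, let $q(z)=\E_Q\,e^{-\loss(w,z)}$ and let $\kl_T$ be the contribution of $w_T$ to $\kl(Q,P)$. Call $T$ \emph{active} if $\kl_T>1/8$.

We use the following estimates for the standard normal tail:
\begin{equation}\label{eq:tail}
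e^{-x^2-2}\le\bar\Phi(x)\le e^{-x^2/2}\qquad(x\ge0).
\end{equation}
The upper bound is standard. The lower bound follows by integrating $e^{-(x+u)^2/2}\ge e^{-x^2-u^2}$ over $u\ge0$.

\begin{lemma}\label{lem:model}
(a) If $w_T\sim\dN(0,r)$ with $r\ge1$, then $\kl_T\le r/2$ and $q(z)\ge e^{-16C/r-2}$ for all $z\in T$.
(b) If no active set contains $z$, then $q(z)\le2e^{-C}$.
\end{lemma}

\begin{proof}
A coordinate with law $\dN(m,\sigma^2)$ contributes $\frac12(m^2+\sigma^2-1-\log\sigma^2)$ to the divergence. This formula and \eqref{eq:tail} give (a). If the contribution is at most $1/8$, then $|m|\le1/2$ and $\sigma^2\le2$. Such a coordinate exceeds $t$ with probability at most $e^{-(t-1/2)^2/4}\le e^{-2C}$. A union bound over the sets containing $z$ gives (b).
\end{proof}

\paragraph{Generalization bounds: means vs.\ variances.}
Two learning rules attain the same lower bound. The one that changes variances uses less KL divergence by a factor of order $C$.

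\begin{theorem}\label{thm:lower}
Let $C\ge12$ and $\theta\in(0,1]$, and let $J$ be a positive integer with $CJ\le\theta n$. There are a model satisfying Assumption~\ref{ass}, a distribution $\D$, and two rules $S\mapsto Q_S$ that output diagonal Gaussians, such that:
\begin{itemize}
\item the first rule has $\klm=0$ and $\klc\le32J$;
\item the second rule has $\klm=8CJ$ and $\klc=0$;
\item both rules have $\ell(Q_S,\D)\le\theta C$ and
$\displaystyle\ \E_S\big[\ell(Q_S,\D)-\ell(Q_S,S)\big]\ge\frac C9\sqrt{\frac{\theta\,CJ}{n}}$.
\end{itemize}
\end{theorem}

\begin{proof}
Split a set of $N=J\lfloor C\rfloor$ inputs into $J$ blocks of size $\lfloor C\rfloor$. With probability $\theta$, an example is a uniformly random pair $(x,y)$ of an input and a sign. Otherwise it is an extra example whose loss is always zero. For each block and each assignment of signs $(y_x)$ to its inputs, put the set of pairs $(x,y_x)$ into $\mathcal T$. Every pair lies in $2^{\lfloor C\rfloor-1}\le e^C$ sets.

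Given $S$, select in each block the set that gives every input its more frequent sign, breaking ties arbitrarily. The first rule gives the $J$ selected weights the law $\dN(0,64)$, and the second gives them the law $\dN(t,1)$. All other weights keep the prior. The divergences are as stated.

For either rule, symmetry shows that the predictive loss has one value $\ell_+$ on the pairs in selected sets and one value $\ell_-$ on the other pairs. Neither value depends on $S$. We have $\ell_+\le C/4+2$, by Lemma~\ref{lem:model}(a) for the first rule and because $q\ge1/2$ for the second. Lemma~\ref{lem:model}(b) gives $\ell_-\ge C-\log2$. Thus $\ell_--\ell_+\ge C/2$.

Let $n'$ be the number of pairs in $S$, and let $R_x$ be the count of $(x,+1)$ minus the count of $(x,-1)$. Then
\[
\ell(Q_S,\D)=\theta\,\frac{\ell_++\ell_-}2\le\theta C,\qquad
\ell(Q_S,S)=\frac{n'}n\cdot\frac{\ell_++\ell_-}2-\frac{\ell_--\ell_+}{2n}\sum_x|R_x| .
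\]
Put $v=\theta n/N\ge1$. We have $\E R_x^2=v$ and $\E R_x^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\E|R_x|\ge(\E R_x^2)^{3/2}/(\E R_x^4)^{1/2}\ge\sqrt v/2$. Since $\E n'=\theta n$, the expected gap is at least $\frac C8\sqrt{\theta N/n}$. The result follows from $N\ge\frac{12}{13}CJ$.
\end{proof}

Both rules have $\K=O(CJ)$. Integrating \eqref{eq:gap} over $\delta$ bounds their expected gaps by $O(C\sqrt{\theta CJ/n})$. Theorem~\ref{thm:main} is therefore tight in the mean term, in the covariance term, and in the level of the loss, down to the fast-rate regime $\theta=CJ/n$.

Taking $\theta=1$, with $J=\lfloor A/(8C)\rfloor$ or $J=\lfloor A/32\rfloor$, gives the two middle rows below. The table lists the worst-case expected gap of a rule with $\kl\le A$, for $C\ge12$ and $8C\le A\le n/C$. The first row is the classical bound, and the last is from Appendix~\ref{app:general}.

\begin{center}
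\begin{tabular}{lll}
\hline
Loss & Posterior & Worst-case gap\\
\hline
Gibbs & arbitrary & $O(C\sqrt{A/n})$\\
Predictive & Gaussian with the prior's covariance & $\Theta(C\sqrt{A/n})$\\
Predictive & Gaussian, diagonal or full covariance & $\Theta(C^{3/2}\sqrt{A/n})$\\
Predictive & arbitrary & $\Theta(C)$ while $n\le Ae^{C/2}/4$\\
\hline
\end{tabular}
\end{center}

\paragraph{Test loss: ELBO vs.\ DLM.}
Theorem~\ref{thm:lower} uses rules designed to overfit. We next show that the exact minimizer of the DLM objective can do so too. The model offers a useful solution, reached by moving means, and a cheaper memorizing solution, reached by inflating variances.

\begin{theorem}\label{thm:sep}
For arbitrarily large $C$, there are a model satisfying Assumption~\ref{ass} and a distribution $\D$ such that the following holds with $n=C^{4/3}$ and prior $\dN(0,I)$. All objectives are minimized over diagonal Gaussians.
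\begin{enumerate}
\item[(i)] For every $\eta>0$ and every sample, every minimizer $\hat Q$ of the DLM objective \eqref{eq:dlm} has $\ell(\hat Q,\D)\ge C-2$.
\item[(ii)] With probability at least $1-e^{-C}$, every minimizer $\hat Q$ of the ELBO objective \eqref{eq:elbo} with $\eta=2C$ has $\ell(\hat Q,\D)\le11\,C^{5/6}$.
\item[(iii)] With probability at least $1-e^{-C}$, every minimizer $\hat Q$ of the reweighted objective \eqref{eq:rdlm} with $\eta=2^{13}C$ has $\ell(\hat Q,\D)=O(C^{5/6})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be a sufficiently large integer, and set $C=k^6$, $H=k^7$ and $n=k^8$. Let $\D$ be uniform on $2^k$ points, and let $\mathcal T$ consist of all nonempty subsets of size at most $k^5$. There are at most $(2^k)^{k^5}\le e^C$ such sets. Add weights $u_1,\dots,u_H$, with average $\bar u$. If $\bar u>1$, the loss is $k^5$ on every example. Otherwise it is the loss of the threshold model. For a diagonal Gaussian $Q$, write $\beta=Q(\bar u>1)$, so that
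\begin{equation}\label{eq:mix}
e^{-\ell(Q,z)}=\beta e^{-k^5}+(1-\beta)\,q(z).
\end{equation}
All three objectives have minimizers, because they are continuous in $(m,\log\sigma)$ and the KL term has compact sublevel sets.

\emph{Parts (ii) and (iii).} Let $Q^\circ$ be the prior with the mean of each $u_i$ moved to $2$. Then $\K(Q^\circ,P)=\kl(Q^\circ,P)=2H$, and $G(Q^\circ,z)\le k^5+Ce^{-H/2}\le k^5+1$ for all $z$. Take $\delta=e^{-C}$. For an ELBO minimizer, Lemma~\ref{lem:pb} applied to $\loss$ and comparison with $Q^\circ$ give
\begin{align*}
\ell(\hat Q,\D)\le G(\hat Q,\D)&\le2\Big(G(\hat Q,S)+\frac{2C}n\kl(\hat Q,P)\Big)+\frac{4C\log(3/\delta)}n\\
&\le2(5k^5+1)+O(k^4)\le11k^5 .
\end{align*}
Part (iii) is Corollary~\ref{cor:oracle} with $\gamma=1$, since $\varepsilon(Q^\circ)^2=O(CH/n)=O(k^5)$.

\emph{Part (i).} Let $F$ be the DLM objective and $\hat Q$ a minimizer. Consider the posterior that covers $S$ with at most $n/k^5$ sets, gives their weights the law $\dN(0,k^4/8)$, and keeps the prior elsewhere. It has $\beta\le1/2$, so Lemma~\ref{lem:model}(a) yields
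\begin{equation}\label{eq:comp}
F(\hat Q)\le128k^2+3+\frac{\eta}{16k}.
\end{equation}
We first show that $\hat Q$ has $\beta\le e^{-C}$.

\begin{itemize}
\item Case 1: $\eta\ge k^4/100$. Here \eqref{eq:comp} gives $F(\hat Q)\le\eta/(8k)$, and hence $\kl(\hat Q,P)\le H/8$. The divergence of one coordinate is convex in its mean and variance. The $u_i$ therefore have average mean at most $1/2$ and average variance at most $2$. So $\bar u$ has variance at most $2/H$, and $\beta\le e^{-H/16}\le e^{-C}$.

\item Case 2: $\eta<k^4/100$. Here \eqref{eq:comp} shows that some training point has loss at most $k^5/4$. By \eqref{eq:mix}, $1-\beta\ge e^{-k^5/4}-e^{-k^5}\ge e^{-k^5/3}$.

Suppose that a training point $z$ has $q(z)<e^{-k^5}$, so that its loss is at least $k^5$. Replace the law of $w_{\{z\}}$ by $\dN(0,64k)$. By Lemma~\ref{lem:model}(a), $q(z)$ becomes at least $e^{-k^5/3}$, so the loss at $z$ falls to at most $2k^5/3$. The loss at other points is unchanged. Thus $nF$ changes by at most $-k^5/3+32k\eta<0$, a contradiction.

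Hence $q(z)\ge e^{-k^5}$ on all of $S$, and the training loss is nondecreasing in $\beta$. If $\beta$ exceeded its value under the prior, resetting the $u_i$ to the prior would strictly decrease $F$. So $\beta\le e^{-H/2}\le e^{-C}$.
\end{itemize}

Next we bound the number of active sets. Let $f_T=\hat Q(w_T\le t)=\bar\Phi(\zeta_T)$, where $\zeta_T=(m_T-t)/\sigma_T$. For each training point $z$, choose a set $T_z\ni z$ with the smallest $f_T$. Modify $\hat Q$ as follows. For a chosen set with $\zeta_T\ge1$, divide $\sigma_T$ by $e^C$. For any other chosen set, use the law $\dN(t+1,e^{-2C})$. Reset the weights of all remaining sets to the prior.

For a chosen set, $\kl_T$ increases by at most $14C$. With $\zeta=\max\{\zeta_T,1\}$, the new value of $f_T$ is
\[
\bar\Phi(e^C\zeta)\le e^{-e^{2C}\zeta^2/2}\le\big(e^{-3\zeta^2}\big)^{e^C}\le f_T^{\,e^C},
\]
by \eqref{eq:tail}. Now $q(z)=1-(1-e^{-C})\prod_{T\ni z}f_T$, and $f_{T_z}^{\,e^C}\le\prod_{T\ni z}f_T$ for every training point. The modification therefore does not increase the training loss. By optimality it cannot decrease the divergence, so the sets that were reset had total divergence at most $14nC$.

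It follows that $\hat Q$ has at most $n+112nC\le113nC$ active sets. They cover at most $113k^{19}$ points. At every other point, Lemma~\ref{lem:model}(b) and \eqref{eq:mix} bound the predictive probability by $3e^{-C}$. Therefore
\[
\ell(\hat Q,\D)\ge\big(1-113k^{19}2^{-k}\big)(C-\log3)\ge C-2 .\qedhere
\]
\end{proof}

At the coefficient $\eta=2C$ that works for the ELBO, inequality \eqref{eq:comp} puts the training loss of DLM below $C^{5/6}$. Its failure at that coefficient is thus due to overfitting.

\section{Conclusion and Future Work}

For Gaussian posteriors, the worst-case generalization of the predictive loss is governed by $\klm+(1+C)\klc$. DLM inherits from the ELBO a penalty that weights these two parts equally. There are models in which no rescaling of that penalty succeeds, while the reweighted penalty gives an oracle inequality in every model.

Our constants are large, and we do not claim numerically tight certificates for trained networks. The results concern the exact predictive distribution, not its Monte Carlo approximation. The separation uses a constructed model, so it does not establish that this mechanism causes the behavior seen by \citet{WK22,WK25}. That can be tested by tracking the two parts of the divergence and tuning their coefficients separately. It is also open which non-Gaussian families admit bounds that are polynomial in $C$.

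\appendix

\section{Why Arguments for General Posteriors Cannot Give the Bound}\label{app:general}

An elementary example shows that Theorem~\ref{thm:main} must use more than the KL divergence. Let $C\ge2$ and let $\D$ be uniform on $2n$ points. Use one weight per point and the prior $P=\dN(0,I)$. Choose $t$ with $\bar\Phi(t)=e^{-C/2}$, and let $\loss(w,z)$ be $0$ if $w_z>t$ and $C$ otherwise.

Let $Q_S$ be $P$ conditioned on $w_z\le t$ for all $z\notin S$. Then
\[
\kl(Q_S,P)\le-2n\log(1-e^{-C/2})\le4ne^{-C/2}.
\]
The predictive loss takes a common value of at most $C/2$ on $S$. It equals $C$ on the remaining points, which have probability at least $1/2$. The gap is therefore at least $C/4$, even though $\kl(Q_S,P)\le4$ whenever $n\le e^{C/2}$. This posterior is a product measure and is strongly log-concave, so these properties cannot replace Gaussianity.

The same model shows why the sketches in Lemma~\ref{lem:series} cannot be replaced by empirical measures. Take $Q=P$ and average the likelihood over $M$ independent draws. The expected log loss is at least $C(1-Me^{-C/2})$, while $\ell(P,z)\le C/2$. An exponential number of draws is thus needed to come within $C/4$ of the predictive loss. By \eqref{eq:self}, the ellipsoid spanned by $O(C)$ draws achieves this accuracy.

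\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Work on the event of Theorem~\ref{thm:main}. Since $(a+b)^2\le(1+\gamma)(a^2+b^2/\gamma)$, every Gaussian $Q$ satisfies
\[
\ell(Q,\D)\le(1+\gamma)\big(\ell(Q,S)+\varepsilon(Q)^2/\gamma\big),
\]
and the same inequality holds with $S$ and $\D$ exchanged. For $\eta=2^{13}C/\gamma$, the objective \eqref{eq:rdlm} differs from $\ell(Q,S)+\varepsilon(Q)^2/\gamma$ by a term that does not depend on $Q$. Hence, for any $Q\in\mathcal Q$,
\begin{align*}
\ell(\hat Q,\D)&\le(1+\gamma)\big(\ell(\hat Q,S)+\varepsilon(\hat Q)^2/\gamma\big)
\le(1+\gamma)\big(\ell(Q,S)+\varepsilon(Q)^2/\gamma\big)\\
&\le(1+\gamma)^2\,\ell(Q,\D)+(1+\gamma)(2+\gamma)\,\varepsilon(Q)^2/\gamma .
\end{align*}
For $\gamma\le1$ we have $(1+\gamma)^2\le1+3\gamma$ and $(1+\gamma)(2+\gamma)\le6$.
\end{proof}

\end{document}
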